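# A Short Proof of Lyapunov Duality for Nonstrict Convex Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising and Camlibel showed that, under a condition on the feasible sets, restricting a weak Lyapunov function of a convex process and taking the conjugate gives a strong Lyapunov function of the dual process. This note gives a short proof, based on writing that conjugate as the squared support function of a bounded set. The only external result it needs is the extreme value theorem. The proof does not require the process to be closed, and it shows that the condition on the feasible sets is also necessary for the construction to work.

## I. Introduction

This note concerns the difference inclusion
$$x_{k+1}\in H(x_k),$$
where the graph of $H:\mathbb R^n\rightrightarrows\mathbb R^n$ is a convex cone. Such maps, called convex processes [1], [2], model linear systems with conic constraints. State constraints lead to *nonstrict* processes, for which $H(x)$ is empty at some points.

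Stability of such systems is often studied through a dual system. For linear inclusions, this can be done with conjugate Lyapunov functions [3] or with polars of contractive sets [4]. For strict convex processes, Goebel [5, Theorem 2.2] proved that conjugation turns a weak Lyapunov function into a strong one for the dual. Eising and Camlibel [6] adapted the definitions to nonstrict processes and extended Goebel's theorem to them. That extension, [6, Theorem 11], is their main result and the subject of this note.

The proof in [6] is the only one we know for the nonstrict case. Most of it goes into showing that the conjugate is positive definite [6, Theorem 6]. This step expresses the conjugate of a sum as an infimal convolution under a relative interior condition [2, Theorem 16.4], and uses that formula to pass to the closure of the feasible set. It then bounds the conjugate on both sides by squared distance functions and finishes with a subsequence argument. A separate estimate of nested suprema gives the decrease along trajectories.

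We instead compute the conjugate. It equals $\frac14\sigma_{\mathcal K}^2$, where $\sigma_{\mathcal K}$ is the support function of the set $\mathcal K$ of feasible states at which the Lyapunov function is at most $1$. Each required property then comes from a property of $\mathcal K$:

- $\mathcal K$ is bounded, so the conjugate is finite and continuous.
- $\mathcal K$ generates the feasible cone, so the conjugate vanishes exactly on the polar cone.
- $\mathcal K$ can be steered into a smaller multiple of itself, so the conjugate decreases along the dual process.

No conjugate calculus, relative interiors, distance functions or separation theorems enter this proof.

The ingredients are classical. For closed convex functions, the formula for the conjugate is in [2, Section 15]; see [7, Lemma A.2] for a recent use in connection with nonclosed cones. We derive it directly, without assuming closedness. Compactness of the unit sphere is also used in [6], and our decrease estimate is a version for sets of the estimate given there. The contribution is the observation that this one formula makes the rest of the machinery unnecessary.

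Section II recalls convex processes, and Section III proves the only lemma. Section IV gives the definition of Lyapunov functions. Section V proves the main theorem and, as a supplement, the second duality theorem of [6]. Section VI concludes.

## II. Convex processes

A *convex cone* is a nonempty convex set that contains all nonnegative multiples of its points. We write $\operatorname{cl}\mathcal C$ for the closure of a set $\mathcal C\subseteq\mathbb R^n$, and
$$\mathcal C^-=\{p\mid p\cdot x\leqslant0\ \text{ for all }x\in\mathcal C\}$$
for its *negative polar cone*.

A set-valued map $H$ is a *convex process* if $\operatorname{gr}(H)=\{(x,y)\mid y\in H(x)\}$ is a convex cone. It is *closed* if this graph is closed. The *feasible set* $\mathcal F(H)$ consists of the initial states of the infinite sequences satisfying $x_{k+1}\in H(x_k)$ for all $k\geqslant0$. These sequences form a convex cone, and hence so does $\mathcal F(H)$.

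The *positive dual* of $H$ is the convex process $H^+$ given by
$$p\in H^+(q)\iff p\cdot x\leqslant q\cdot y\quad\text{for all }(x,y)\in\operatorname{gr}(H).\tag{1}$$

## III. Extended real-valued functions

Let $\mathcal V$ be the class of closed (that is, lower semicontinuous) convex functions $f:\mathbb R^n\to[0,\infty]$ with $f(0)=0$ and $f(tx)=t^2f(x)$ for all $t>0$ and all $x$. The *restriction* $f|_{\mathcal C}$ equals $f$ on $\mathcal C$ and $\infty$ elsewhere. Its *convex conjugate* is therefore
$$(f|_{\mathcal C})^\star(p)=\sup_{x\in\mathcal C}\{p\cdot x-f(x)\}.$$

**Definition 1** ([6, Definition 5]). A function $f\in\mathcal V$ is *positive definite with respect to* a convex cone $\mathcal C$ if, for some $0<\alpha\leqslant\beta<\infty$,
$$\alpha\|x\|^2\leqslant f(x)\leqslant\beta\|x\|^2\quad\text{for all }x\in\mathcal C.$$

The *support function* of a bounded set $\mathcal K$ containing the origin is
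$$\sigma_{\mathcal K}(p)=\sup_{x\in\mathcal K}p\cdot x.$$
This is a supremum of linear functions with a common Lipschitz constant, one of which is zero. It is thus finite, continuous, convex, nonnegative and positively homogeneous of degree $1$.

**Lemma 2.** *Let $f\in\mathcal V$ be positive definite with respect to a convex cone $\mathcal C$. Put $g=(f|_{\mathcal C})^\star$ and $\mathcal K=\{x\in\mathcal C\mid f(x)\leqslant1\}$. Then*
$$g=\tfrac14\sigma_{\mathcal K}^2\in\mathcal V,$$
*and $g$ is positive definite with respect to every convex cone $\mathcal D$ satisfying $\mathcal C^-\cap\operatorname{cl}\mathcal D=\{0\}$.*

**Proof.** The set $\mathcal K$ contains $0$, and it is bounded by Definition 1. By homogeneity,
$$t\mathcal K=\{x\in\mathcal C\mid f(x)\leqslant t^2\}\quad\text{for }t>0.\tag{2}$$
Since $f$ is finite on $\mathcal C$, the union of these sets is $\mathcal C$, and $f(x)=\inf\{t^2\mid t>0,\ x\in t\mathcal K\}$ for $x\in\mathcal C$. Hence
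$$g(p)=\sup_{t>0}\,\sup_{x\in t\mathcal K}\{p\cdot x-t^2\}=\sup_{t>0}\{t\sigma_{\mathcal K}(p)-t^2\}=\tfrac14\sigma_{\mathcal K}(p)^2.$$
In particular, $g$ is continuous and belongs to $\mathcal V$. Its zero set is $\mathcal K^-=\mathcal C^-$.

If $\mathcal C^-\cap\operatorname{cl}\mathcal D=\{0\}$, then $g$ has no zero on the compact set $\{p\in\operatorname{cl}\mathcal D\mid\|p\|=1\}$, so it lies between two positive constants there. Scaling gives the bounds of Definition 1 on $\mathcal D$. ∎

## IV. Lyapunov functions

We use the notions of Eising and Camlibel without change.

**Definition 3** ([6, Definition 8]). Let $H$ be a convex process, and let $V\in\mathcal V$ be positive definite with respect to $\mathcal F(H)$. We call $V$ a *weak Lyapunov function* for $H$ if, for some $\gamma\in(0,1)$,
$$\forall x\in\mathcal F(H)\quad\exists y\in\mathcal F(H)\cap H(x):\quad V(y)\leqslant\gamma V(x).\tag{3}$$
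We call $V$ a *strong Lyapunov function* for $H$ if, for some $\gamma\in(0,1)$,
$$\forall x\in\mathcal F(H)\quad\forall y\in\mathcal F(H)\cap H(x):\quad V(y)\leqslant\gamma V(x).\tag{4}$$

## V. Duality theorems

The following is [6, Theorem 11], without the assumption that $H$ is closed.

**Theorem 4.** *Let $H$ be a convex process with*
$$\mathcal F(H)^-\cap\operatorname{cl}\mathcal F(H^+)=\{0\},\tag{5}$$
*and let $V$ be a weak Lyapunov function for $H$. Then $W=(V|_{\mathcal F(H)})^\star$ is a strong Lyapunov function for $H^+$.*

**Proof.** Let $\mathcal K=\{x\in\mathcal F(H)\mid V(x)\leqslant1\}$. By Lemma 2, $W=\frac14\sigma_{\mathcal K}^2$ belongs to $\mathcal V$ and is positive definite with respect to $\mathcal F(H^+)$.

Let $p\in H^+(q)$. For each $x\in\mathcal K$, (3) and (2) provide some $y\in H(x)\cap\sqrt\gamma\,\mathcal K$. By (1),
$$p\cdot x\leqslant q\cdot y\leqslant\sqrt\gamma\,\sigma_{\mathcal K}(q).$$
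Taking the supremum over $x\in\mathcal K$ and squaring gives $W(p)\leqslant\gamma W(q)$. ∎

For strict $H$ we have $\mathcal F(H)=\mathbb R^n$, so (5) is automatic and we recover Goebel's theorem.

**Remark 5.** The decrease holds on the whole graph of $H^+$, with the same $\gamma$ as in (3). Neither convexity nor closedness of $V$ was used.

**Remark 6.** Condition (5) is also necessary for the conclusion. Whether or not it holds, the proof of Lemma 2 shows that $W$ is continuous and vanishes on $\mathcal F(H)^-$. A bound $W(p)\geqslant\alpha\|p\|^2$ on $\mathcal F(H^+)$ with $\alpha>0$ therefore extends to the closure and forces (5). This statement concerns the particular function $W$, not the existence of other strong Lyapunov functions for $H^+$.

The same formula also yields the companion result [6, Theorem 12], which builds on [5, Theorem 2.4]. Nothing above depends on it. In place of the minimax theorem used in [6], we use the basic separation theorem: for disjoint nonempty convex sets $\mathcal A,\mathcal B\subseteq\mathbb R^m$, there is $\lambda\neq0$ with $\lambda\cdot a\leqslant\lambda\cdot b$ for all $a\in\mathcal A$ and $b\in\mathcal B$ [2, Theorem 11.3].

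**Theorem 7.** *Let $H$ and $G$ be convex processes with $\mathcal F(H)^-\cap\operatorname{cl}\mathcal F(G)=\{0\}$. Suppose that*
$$\inf_{p\in\mathcal F(G)\cap G(q)}p\cdot x\ \leqslant\sup_{y\in\mathcal F(H)\cap H(x)}q\cdot y\tag{6}$$
*whenever $x\in\mathcal F(H)$ and $q\in\mathcal F(G)$. Then, for every strong Lyapunov function $V$ for $H$, the function $W=(V|_{\mathcal F(H)})^\star$ is a weak Lyapunov function for $G$.*

**Proof.** Define $\mathcal K$ as in the proof of Theorem 4, and note that it is convex. By Lemma 2, $W=\frac14\sigma_{\mathcal K}^2\in\mathcal V$ is positive definite with respect to $\mathcal F(G)$. So there is $c>0$ with $\sigma_{\mathcal K}(p)\geqslant c\|p\|$ on $\mathcal F(G)$.

Fix $\gamma'\in(\gamma,1)$ and put $\theta=(\gamma/\gamma')^{1/4}<1$. As $\mathcal K$ is bounded, it is covered by finitely many balls of radius $(1-\theta)c$ with centers $x_1,\dots,x_m\in\mathcal K$. Thus $\sigma_{\mathcal K}(p)\leqslant\max_ip\cdot x_i+(1-\theta)c\|p\|$, which gives
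$$\theta\sigma_{\mathcal K}(p)\leqslant\max_ip\cdot x_i\quad\text{for all }p\in\mathcal F(G).\tag{7}$$

Let $q\in\mathcal F(G)$. We seek a point $p$ of the nonempty convex set $\mathcal P=\mathcal F(G)\cap G(q)$ with $W(p)\leqslant\gamma'W(q)$. If $q=0$, take $p=0$. Otherwise $r=\sqrt\gamma\,\sigma_{\mathcal K}(q)/\theta$ is positive. For every $x\in\mathcal K$, (4) and (2) give $\mathcal F(H)\cap H(x)\subseteq\sqrt\gamma\,\mathcal K$, so by (6),
$$\inf_{p\in\mathcal P}p\cdot x\leqslant\sqrt\gamma\,\sigma_{\mathcal K}(q)<r.\tag{8}$$

Suppose that $\max_ip\cdot x_i\geqslant r$ for all $p\in\mathcal P$. Then the open negative orthant $\mathcal A$ is disjoint from the convex set $\mathcal B=\{(p\cdot x_i-r)_{i=1}^m\mid p\in\mathcal P\}$. A separating vector $\lambda$ must have nonnegative entries and satisfy $\lambda\cdot b\geqslant0$ on $\mathcal B$. Scale it so that $\sum_i\lambda_i=1$. Then $x=\sum_i\lambda_ix_i\in\mathcal K$ violates (8).

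Hence some $p\in\mathcal P$ has $\max_ip\cdot x_i<r$. By (7), $\sigma_{\mathcal K}(p)<r/\theta=\sqrt{\gamma'}\,\sigma_{\mathcal K}(q)$, and squaring finishes the proof. ∎

## VI. Conclusions

The dual Lyapunov function of Eising and Camlibel is a multiple of the squared support function of a bounded set. In this form, their main theorem follows from the extreme value theorem and one application of the inequality defining the dual process. The argument dispenses with closedness of the process and shows that their condition on the feasible sets is exactly what the construction requires.
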